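# Sequential Interdiction with Hidden Linear Constraints: Near-Optimal Regret and the Price of Pessimism

Claude

*Autonomous unpublished manuscript*

We study repeated interdiction of an *evader* who maximizes a linear objective over a known convex set containing the origin, subject to $d$ further linear constraints. Each of these constraints depends on $s$ parameters hidden from the *interdictor*, who observes the evader's solution and its value, but no coefficient or slack. For fixed $s$, bounded data, a known objective and a horizon $T\ge d\ge 2$, we determine the minimax regret up to logarithmic factors. It is of order $d$ when $s\le 3$, and of order $d^{2/(s-1)}T^{(s-3)/(s-1)}$ when $s\ge4$. The upper bound does not depend on the interdiction budget, and is attained by a deterministic policy that is pessimistic only over *trimmed* uncertainty sets. In contrast, greedy and fully pessimistic policies have worst-case regret of order exactly $d^{2/(s+1)}T^{(s-1)/(s+1)}$. With two hidden parameters per constraint they can thus incur regret of order $T^{1/3}$, although polylogarithmic regret is attainable. Against an evader who breaks ties consistently, polynomial expected time-stability can be guaranteed if and only if $s=1$.

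Key words: Network interdiction, bilevel optimization, learning, hidden constraints, minimax regret, halfspace depth

## 1. Introduction

In an interdiction problem, an interdictor disables some of the activities of an evader, who then optimizes over what remains. The classical models have the evader travel along a shortest path (Israeli and Wood 2002), send a maximum flow (Wood 1993), or route several commodities through shared arcs (Lim and Smith 2007). In all of them the interdictor knows the evader's problem.

Borrero, Prokopyev and Sauré (2016) introduced a sequential model in which that knowledge must be acquired by watching the evader. For shortest paths they proposed policies that are *greedy*, in that they optimize the current period only, and *pessimistic*, in that they give the unknown data the values least favorable to the evader. Such policies become optimal within a number of periods linear in the size of the network, whereas less pessimistic estimates may never converge. Borrero et al. (2019) extend the approach to general max–min problems with uncertain costs, resources and activities. Later work considers strategic evaders (Ketkov and Prokopyev 2020), feedback limited to the total cost (Yang et al. 2021), and players whose objectives are not opposed (Borrero et al. 2022).

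The linear bounds in this line of work come from counting dimensions. They need feedback that yields *equations* in the unknown data, such as an observed cost, coefficient or slack. Borrero et al. (2016) close by asking about evaders with capacity constraints and about generic bilevel models, and there such feedback is hard to justify. A patrol may see that a smuggler moved two tons of one good and three of another along a route. It learns that this load fits, but not how much more would have fit. The observation is an *inequality*, and a constraint that decides the best interdiction may be slack in everything observed so far. We ask how much regret is unavoidable with this feedback, and whether greedy and pessimistic policies remain the right ones.

The closest learning model that we know of is that of Jabbari et al. (2016), who predict the solutions of a linear program with unknown constraints from earlier solutions. Their learner does not choose the instances, and their mistake bounds depend on the bit precision of the data. Roth et al. (2016) optimize a leader's decision from observed responses when the follower's utility, rather than its feasible set, is unknown. To our knowledge, the minimax regret of interdiction with hidden constraints has not been determined before.

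Our main contribution is to determine it, up to logarithmic factors, for evaders who solve convex programs with bounded data and who may stay idle (assumptions **A1**–**A3** below). The answer is governed by the number $s$ of hidden parameters in a single constraint, and it changes character at $s=3$. We also find the exact worst-case order of the regret of greedy and pessimistic policies. Table 1 summarizes the results. Up to logarithms, full pessimism costs as much as two extra hidden parameters in every constraint.

**Table 1. Worst-case regret for fixed $s$, bounded data, a known objective and $T\ge d\ge2$.**

| | Lower bound for all policies | Trimmed policy | Greedy and pessimistic policies |
|---|---|---|---|
| $s=1$ | $\Omega(d)$ | $O(d\log^3T)$ | $\Theta(d)$ |
| $s=2$ | $\Omega(d)$ | $O(d\log^3T)$ | $\Theta(d^{2/3}T^{1/3})$ |
| $s=3$ | $\Omega(d)$ | $O(d\log^4T)$ | $\Theta(d^{1/2}T^{1/2})$ |
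| $s\ge4$ | $\Omega\big(d^{\frac{2}{s-1}}T^{\frac{s-3}{s-1}}\big)$ | $O\big((d\log T)^{\frac{2}{s-1}}T^{\frac{s-3}{s-1}}\big)$ | $\Theta\big(d^{\frac{2}{s+1}}T^{\frac{s-1}{s+1}}\big)$ |

The upper bounds hold for any finite set of interdiction actions and any tie-breaking by the evader. If the objective is also unknown, the regret bound of the trimmed policy increases only by the number of the evader's variables. The lower bounds use a cardinality budget and general linear programs with $O(d+\log T)$ variables and constraints, so the rates persist over exponentially long horizons. We measure performance in periods and make no claim about running times.

The trimmed policy keeps weights on the candidate values of each hidden constraint and ignores candidates that lie on the fringe of the weighted cloud. An unexpected response then eliminates a substantial share of the weight. When no action looks promising, the policy shifts weight toward the ignored candidates, so that the truth cannot be ignored for long.

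The tools are classical: the depth regions of Tukey (1975), the approximation theorem of Dudley (1974), cap coverings in the spirit of Bárány and Larman (1988), and multiplicative reweighting (Clarkson 1995, Arora et al. 2012). Our example against greedy policies resembles the slow examples for Kelley's cutting-plane method (see Nesterov 2004). Pessimism about the evader is what the bandit literature calls optimism, which Lattimore and Szepesvári (2017) show to be suboptimal in a different setting. The upper bound on time-stability adapts a sampling argument of Kane et al. (2017).

Section 2 states the model. Section 3 analyzes greedy and pessimistic policies and then the trimmed policy. Section 4 proves the lower bounds and treats time-stability. Section 5 concludes.

*Notation.* We write $\mathbb B$ for the closed Euclidean unit ball of $\mathbb R^s$, $\operatorname{dist}$ for Euclidean distance, and $x_+=\max\{x,0\}$. Outside Table 1, the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $s$.

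## 2. Problem Formulation

The interdictor has a known finite set $X$ of actions. Action $I\in X$ confines the evader to a known set $Y(I)\subseteq\mathbb R^p$. In the leading case, which we call a *cardinality budget*, $I$ consists of at most $k$ variables from a given list, and these variables are forced to zero. The evader is also subject to $d\ge1$ *hidden constraints*
$$e_j(y,w_j^*)\le0,\quad j=1,\dots,d,\qquad\text{where}\quad e_j(y,w):=a_j^\top y+w^\top B_jy-1. \tag{1}$$
The vectors $a_j\in\mathbb R^p$ and matrices $B_j\in\mathbb R^{s\times p}$ are known, and the parameters $w_j^*\in\mathbb R^s$ are not. For $\mathbf w=(w_1,\dots,w_d)$, define
$$v(I,\mathbf w):=\max\{c^\top y:\ y\in Y(I),\ e_j(y,w_j)\le0\text{ for all }j\}.$$
Let $v(I):=v(I,\mathbf w^*)$, let $v^*:=\min_{I\in X}v(I)$, and fix an action $I^*$ that attains this minimum.

Each period $t=1,2,\dots$ consists of two steps:

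(1) The interdictor selects $I_t\in X$, using its past observations and possibly random bits.

(2) The evader responds with a solution $y_t$, and the interdictor observes $y_t$ and $c^\top y_t$.

We make the following assumptions.

**A1.** Each $Y(I)$ is compact and convex, and contains the origin.

**A2.** Each $w_j^*$ lies in $\mathbb B$. For a known $\kappa\ge1$, every $y\in\bigcup_I Y(I)$ satisfies $c^\top y\le1$ and $\|B_jy\|\le\kappa$ for all $j$.

**A3.** The response $y_t$ is optimal in the program that defines $v(I_t)$. Ties may be broken in any way, possibly depending on the history.

Under **A1** the evader may stay idle, and doing so leaves slack in every hidden constraint. Assumption **A2** fixes the units, so that $0\le v(I)\le1$; the constant $\kappa$ compares the uncertain part of a constraint with its right-hand side. Assumption **A3** describes a myopic evader, as in Borrero et al. (2016). We call the evader *consistent* if, in addition, its response is a fixed function of the action. The objective $c$ may be known or unknown, and each result states which.

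For example, suppose that the evader routes $s$ commodities through a network with $d$ arcs, and that a unit of each commodity consumes an unknown fraction of each arc's capacity. Then $Y(I)$ describes conservation, demands, known bounds and blocked arcs, and (1) gives the joint capacity constraints. The case $s=1$ is maximum flow interdiction with unknown capacities.

The *regret* and the *time-stability* of a policy $\pi$ are
$$R_T^\pi:=\sum_{t=1}^T\big(v(I_t)-v^*\big),\qquad \tau^\pi:=\inf\{t:\ v(I_{t'})=v^*\text{ for all }t'\ge t\}.$$

The following consequence of duality will let us treat the hidden constraints one at a time.

LEMMA 1. *There exist $\lambda_1,\dots,\lambda_d\ge0$ with $\sum_j\lambda_j\le1$ such that*
$$c^\top y\le v^*+\sum_j\lambda_j\,e_j(y,w_j^*)\qquad\text{for all }y\in Y(I^*). \tag{2}$$

*Proof.* Since $e_j(0,w_j^*)=-1$, the origin is a Slater point of the program that defines $v(I^*)$. Lagrangian duality gives nonnegative multipliers that satisfy (2). Setting $y=0$ yields $\sum_j\lambda_j\le v^*\le1$. ∎

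## 3. Interdiction Policies

### 3.1. Greedy and Pessimistic Policies

Suppose that $c$ is known. At the start of period $t$, the parameters of constraint $j$ that allow all past responses form the convex set
$$U_{t,j}:=\{w\in\mathbb B:\ e_j(y_{t'},w)\le0\text{ for all }t'<t\}.$$
Let $U_t:=\prod_jU_{t,j}$. The class $\Gamma$ of *greedy and pessimistic* policies consists of those that always select
$$I_t\in\arg\min_{I\in X}\ \inf_{\mathbf w\in U_t}v(I,\mathbf w). \tag{3}$$
This is the rule of Borrero et al. (2016), applied to hidden constraints. We call the infimum in (3) the *pessimistic value* of $I$.

PROPOSITION 1. *If **A1**–**A3** hold and $c$ is known, then every $\gamma\in\Gamma$ satisfies $R_T^\gamma=O\big(\kappa\,d^{2/(s+1)}T^{(s-1)/(s+1)}\big)$.*

*Proof.* Let $\nu_t:=\max_j\max_{w\in U_{t,j}}e_j(y_t,w)_+$. The point $y_t/(1+\nu_t)$ lies in $Y(I_t)$ and is feasible for every $\mathbf w\in U_t$. Since $\mathbf w^*\in U_t$, rule (3) gives $v(I_t)/(1+\nu_t)\le v^*$. Hence $v(I_t)-v^*\le\nu_t$.

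Suppose that $\nu_t>0$, and let $(j,w)$ attain the maximum. The halfspace $\{w':e_j(y_t,w')\le0\}$ contains $U_{t+1,j}$, and its distance $\delta$ from $w$ lies in $[\nu_t/\kappa,2]$. Therefore the ball $w+\mathbb B\subseteq U_{t,j}+\mathbb B$ has a cap of height $\delta$ that is disjoint from $U_{t+1,j}+\mathbb B$. This cap has volume $\Omega(\delta^{(s+1)/2})$. For each $j$, the sets $U_{t,j}+\mathbb B$ decrease with $t$ and lie in $2\mathbb B$. It follows that $\sum_t(\nu_t/\kappa)^{(s+1)/2}=O(d)$, and Hölder's inequality gives the result. ∎

Theorem 3 shows that this bound is attained. The evader can make a greedy policy shave the uncertainty set in thin slices, one layer after another. The next policy forces deep cuts instead.

### 3.2. The Trimmed Policy

Let $\mu$ be a probability distribution on a finite set $\mathcal N\subseteq\mathbb B$. For $0<\theta<1/(s+1)$, define the *trimmed set*
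$$D(\mu,\theta):=\bigcap\{\operatorname{conv}Z:\ Z\subseteq\mathcal N,\ \mu(Z)\ge1-\theta\}.$$
Trimming moves a typical point very little, whatever the distribution.

LEMMA 2. *The set $D(\mu,\theta)$ is nonempty. Moreover, for a constant $A$ that depends only on $s$,*
$$\sum_{w\in\mathcal N}\mu(w)\operatorname{dist}\big(w,D(\mu,\theta)\big)\le A\,\psi(\theta),\qquad
\psi(\theta):=\begin{cases}\theta,&s\le2,\\ \theta\ln(2/\theta),&s=3,\\ \theta^{2/(s-1)},&s\ge4.\end{cases}$$

*Proof.* See Appendix A. ∎

The policy maintains the least value $b$ observed so far, an action that attains it (the *incumbent*), and a subspace $S$ on which the objective is known. If $c$ is known, then $S=\mathbb R^p$. Otherwise $S$ is the span of the observed responses. A period is *novel* if its response lies outside the current $S$. There are at most $p$ novel periods, and none if $c$ is known.

The policy runs in phases $r=1,2,\dots$. Phase $r$ uses
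$$\varepsilon:=2^{-r},\qquad H:=s\ln\frac{3\kappa}{\varepsilon},\qquad
C:=K\kappa\cdot\begin{cases}H,&s\le2,\\ H^2,&s=3,\\ (\kappa/\varepsilon)^{(s-3)/2},&s\ge4,\end{cases}$$
where $K\ge s+2$ is a constant fixed in Lemma 3. It also uses
$$\rho:=\frac{\varepsilon}{4\kappa},\qquad V:=\Big\lceil\frac{3H}{\rho}\Big\rceil,\qquad n:=\Big\lceil\frac{2dHC}{\varepsilon}\Big\rceil+5,\qquad \theta_i:=\frac{2^i\varepsilon}{C}\quad(0\le i\le r).$$
Note that $H\ge1$, that $3H\le\rho V\le4H$, and that $\theta_i\le\theta_r=1/C<1/(s+1)$.

Let $\mathcal N\subseteq\mathbb B$ be an $(\varepsilon/\kappa)$-net of $\mathbb B$ with at most $(3\kappa/\varepsilon)^s=e^H$ points. For each $j$ the policy keeps nonnegative weights $\omega_j$ on $\mathcal N$. Let $\mu_j$ be their normalization, and let $D_{j,i}:=D(\mu_j,\theta_i)$. The *trimmed values* of an action are
$$v_i(I):=\max\{c^\top y:\ y\in Y(I)\cap S,\ e_j(y,w)\le\varepsilon\text{ for all }j\text{ and all }w\in D_{j,i}\}. \tag{4}$$
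Action $I$ is *admissible* if
$$v_i(I)\le b+(2^i-3)\varepsilon\qquad\text{for }i=0,\dots,r. \tag{5}$$
The condition for $i=0$ says that $I$ may improve on the incumbent. The other conditions ensure that $I$ can turn out badly only if its response is correspondingly informative.

Finally, the extent to which candidate $w$ is being ignored is measured by
$$\ell_j(w):=\sum_{i=0}^r\frac{\kappa\operatorname{dist}(w,D_{j,i})}{2^i\varepsilon}. \tag{6}$$
The quantities in (4)–(6) always refer to the current weights and to the current $b$ and $S$.

---

**Algorithm 1** The trimmed policy $\pi^{\rm tr}$

Play an arbitrary action in period 1. Then, for $r=1,2,\dots$:

1. Set $\omega_j(w)=1$ for all $j$ and all $w\in\mathcal N$.
2. *Search.* Repeat the following until step (b) has been executed $V$ times.
   - (a) If some action is admissible, play one and observe the response $y$. For all $j$, set $\omega_j(w)=0$ whenever $e_j(y,w)>\varepsilon$. Update $b$, the incumbent and $S$.
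   - (b) Otherwise, multiply every $\omega_j(w)$ by $1+\rho\,\ell_j(w)$. No period elapses.
3. *Exploitation.* Play the incumbent for $n$ periods.

---

Our main upper bound is the following.

THEOREM 1. *Suppose that **A1**–**A3** hold. Let $p_0=0$ if $c$ is known, and $p_0=p$ otherwise. Then, for every $T\ge1$,*
$$R_T^{\pi^{\rm tr}}\le p_0+\begin{cases}
O\big(\kappa d\log^3(2\kappa T)\big),&s\le2,\\[2pt]
O\big(\kappa d\log^4(2\kappa T)\big),&s=3,\\[2pt]
O\big(\kappa\,(d\log(2\kappa T))^{2/(s-1)}\,T^{(s-3)/(s-1)}\big),&s\ge4.
\end{cases}$$

### 3.3. Analysis of the Trimmed Policy

Fix a phase, and choose $\hat w_j\in\mathcal N$ within distance $\varepsilon/\kappa$ of $w_j^*$. By **A2**, every response $y$ satisfies $e_j(y,\hat w_j)\le\varepsilon$. Hence $\omega_j(\hat w_j)\ge1$ throughout the phase, and $\mu_j$ is well defined.

LEMMA 3. *We always have $0\le\rho\,\ell_j(w)\le1$. If $K$ is large enough in terms of $s$, then also $\sum_w\mu_j(w)\ell_j(w)\le1/4$.*

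*Proof.* Distances in $\mathbb B$ are at most 2, so $\ell_j(w)\le4\kappa/\varepsilon=1/\rho$. Since $2^i\varepsilon=C\theta_i$, Lemma 2 gives
$$\sum_w\mu_j(w)\ell_j(w)\le\frac{A\kappa}{C}\sum_{i=0}^r\frac{\psi(\theta_i)}{\theta_i}. \tag{7}$$
The sum has $r+1\le2H$ terms. We bound the right-hand side of (7) in three cases.

If $s\le2$, it is at most $2A/K$.

If $s=3$, each term is at most $\ln(2C/\varepsilon)\le(3+\ln(2K))H$, so it is at most $2A(3+\ln(2K))/K$.

If $s\ge4$, the terms decrease geometrically with ratio at most $2^{-1/3}$, so their sum is at most $5\psi(\theta_0)/\theta_0$. Here $\theta_0=(\varepsilon/\kappa)^{(s-1)/2}/K$, and the right-hand side is at most $5A\kappa\psi(\theta_0)/\varepsilon=5AK^{-2/(s-1)}$.

Each of the three bounds is at most $1/4$ for large $K$. ∎

For a search period $t$, let $m_{t,j}:=\mu_j\{w:e_j(y_t,w)>\varepsilon\}$ be the fraction of the weight of constraint $j$ that is deleted in that period. Let $m_t:=\max_jm_{t,j}$.

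LEMMA 4. *The sum of $m_t$ over the search periods of a phase is at most $2dH$.*

*Proof.* The total weight of constraint $j$ starts at $|\mathcal N|\le e^H$. Step (a) multiplies it by $1-m_{t,j}$. By Lemma 3, step (b) multiplies it by at most $1+\rho/4$. Thus, at any moment of the search,
$$1\le\omega_j(\hat w_j)\le\sum_w\omega_j(w)\le\exp\Big(H+\frac{\rho V}{4}-\sum_tm_{t,j}\Big), \tag{8}$$
where $t$ ranges over the search periods so far. Since $\rho V\le4H$, we get $\sum_tm_{t,j}\le2H$. Summing over $j$ completes the proof. ∎

The next result shows that trimming does not cause the optimum to be missed. It gives the interdictor a certificate of near-optimality at the end of every search.

LEMMA 5. *When the search of a phase ends, $b\le v^*+5\varepsilon$.*

*Proof.* Suppose not. Since $b$ never increases, $b>v^*+5\varepsilon$ throughout the search. Consider any execution of step (b). At that moment $I^*$ is not admissible. Hence there are an index $i$ and a point $y$, feasible in (4) for $I^*$ and $i$, such that
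$$c^\top y>b+(2^i-3)\varepsilon>v^*+(2^i+2)\varepsilon. \tag{9}$$
The function $e_j(y,\cdot)$ is $\kappa$-Lipschitz and is at most $\varepsilon$ on $D_{j,i}$. Therefore
$$e_j(y,w_j^*)\le2\varepsilon+\kappa\operatorname{dist}(\hat w_j,D_{j,i}).$$
Substituting in (2), and using (9) and $\sum_j\lambda_j\le1$, we obtain $\sum_j\lambda_j\kappa\operatorname{dist}(\hat w_j,D_{j,i})>2^i\varepsilon$. By (6),
$$\sum_j\lambda_j\ell_j(\hat w_j)>1. \tag{10}$$

The multipliers are the same in all $V$ executions of step (b). Summing (10) over these executions, we find a constraint $j$ for which the values of $\ell_j(\hat w_j)$ add up to more than $V$. Since $1+x\ge2^x$ on $[0,1]$, its final weight satisfies $\omega_j(\hat w_j)\ge2^{\rho V}$. Then (8) gives $(\ln2-\tfrac14)\rho V\le H$. This contradicts $\rho V\ge3H$. ∎

LEMMA 6. *Every search ends, and it contains at most $n$ periods that are not novel. Apart from novel search periods, the regret of a phase is at most $17\varepsilon n$.*

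*Proof.* Throughout the phase we have $b\le v^*+10\varepsilon$. For $r=1$ this holds because $b\le1$, and for $r>1$ it follows from Lemma 5 applied to the previous phase.

Consider a search period $t$ that is not novel, and let $b$, $v_i$ and $D_{j,i}$ denote their values at its start. Suppose that $m_t\le\theta_i$. For each $j$, the set $Z=\{w\in\mathcal N:e_j(y_t,w)\le\varepsilon\}$ then has $\mu_j(Z)\ge1-\theta_i$. Hence $D_{j,i}\subseteq\operatorname{conv}Z$, and $e_j(y_t,\cdot)\le\varepsilon$ on $D_{j,i}$. So $y_t$ is feasible in (4). Since $I_t$ is admissible, we have shown that
$$m_t\le\theta_i\quad\Longrightarrow\quad v(I_t)\le b+(2^i-3)\varepsilon. \tag{11}$$

If $m_t\le\theta_0$, then by (11) the period lowers $b$ by at least $2\varepsilon$. This happens at most five times. By Lemma 4, at most $2dH/\theta_0=2dHC/\varepsilon$ periods have $m_t>\theta_0$. This proves the bound $n$. The search ends because there are also at most $p$ novel periods and $V$ executions of step (b).

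Next we claim that $v(I_t)\le b+2Cm_t$. This is clear if $m_t\le\theta_0$. If $\theta_{i-1}<m_t\le\theta_i$ for some $i\ge1$, it follows from (11), since $2^i\varepsilon=2C\theta_{i-1}$. If $m_t>\theta_r=1/C$, it follows from $v(I_t)\le1$.

By Lemma 4, the search periods that are not novel therefore have total regret at most $10\varepsilon n+4dHC\le12\varepsilon n$. By Lemma 5, exploitation adds at most $5\varepsilon n$. ∎

*Proof of Theorem 1.* Write $\varepsilon_r,H_r,n_r$ for the parameters of phase $r$, and let $R$ be the last phase that contains one of the periods $2,\dots,T$. (The case $T=1$ is trivial.) If $R\ge2$, then phase $R-1$ has been completed, so $2^{R-1}\le n_{R-1}\le T$. In any case $R$ and $H_R$ are $O(\log(2\kappa T))$. By Lemma 6,
$$R_T^{\pi^{\rm tr}}\le1+p_0+17\sum_{r\le R}\varepsilon_rn_r.$$

We have $\varepsilon_rn_r=O(\kappa dH_r^2)$ if $s\le2$, and $\varepsilon_rn_r=O(\kappa dH_r^3)$ if $s=3$. This gives the first two bounds.

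Now let $s\ge4$. Then $n_r=\Theta\big(dH_r(\kappa/\varepsilon_r)^{(s-1)/2}\big)$. The terms $\varepsilon_rn_r$ grow geometrically, so
$$\sum_{r\le R}\varepsilon_rn_r=O(\varepsilon_Rn_R)=O\Big(\kappa\,(dH_R)^{2/(s-1)}\,n_R^{(s-3)/(s-1)}\Big).$$
If $R\ge2$, then $n_R=O(n_{R-1})=O(T)$, and the third bound follows. If $R=1$, the regret is at most $1+p_0+\min\{T,2n_1\}$. This minimum is at most $(2n_1)^{2/(s-1)}T^{(s-3)/(s-1)}$, which is again of the stated order. ∎

REMARK 1. The proof uses only three facts about $\mathbf w^*$: its components lie in $\mathbb B$, all responses satisfy (1), and (2) holds. Theorem 1 therefore remains valid if each pair $(a_j,B_j)$ carries any finite positive number of hidden constraints, even if that number is unknown. One takes $\lambda_j$ to be the sum of their multipliers, and $w_j^*$ to be the corresponding weighted average of their parameters (any one of them if $\lambda_j=0$).

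In particular, suppose that the evader has finitely many hidden rows of norm at most one, each with at most three nonzero entries in unknown positions. Suppose also that all its variables lie in $[-1,1]$. Using one pair for each triple of variables, we obtain regret $O(p^3\log^4(2T))$, however many rows there are. ∎

## 4. Lower Bounds on Regret and Time-Stability

### 4.1. A Family of Instances

All lower bounds come from one construction. Fix an integer $L\ge0$, and put
$$M:=2^L,\qquad\eta:=M^{-2},\qquad\sigma:=\frac1{4s^2}.$$
A *label* is a triple $\alpha=(j,\xi,\zeta)$, with a row $j\in\{1,\dots,d\}$, a grid point $\xi\in\{0,\frac1M,\dots,\frac{M-1}M\}^{s-1}$ and a layer $\zeta$. In the *flat* instance $\zeta=0$. In the *layered* instance $\zeta$ ranges over $\{0,\eta,\dots,1-\eta\}$.

We write a hidden parameter as $w=(x,h)/(2s)$, with $x\in\mathbb R^{s-1}$ and $h\in\mathbb R$, and refer to it by $(x,h)$. Define
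$$g_\alpha(x,h):=h-2\xi^\top x+\|\xi\|^2-\zeta,\qquad P_\alpha:=(\xi,\ \|\xi\|^2+\zeta).$$
Since $\|P_\alpha\|\le2s$, each $P_\alpha$ is a parameter allowed by **A2**. For $\alpha'=(j',\xi',\zeta')$,
$$g_\alpha(P_{\alpha'})=\|\xi-\xi'\|^2+\zeta'-\zeta. \tag{12}$$

LEMMA 7. *There is an instance that satisfies **A1**–**A3** with $\kappa=1$, with a known objective and a consistent evader who solves a linear program with $O(d+L)$ variables and constraints. It has a cardinality budget, equal to $1+(s-1)L$ in the flat case and $1+(s+1)L$ in the layered case. Some of its actions, called proper, are in bijection with the labels, and the following statements hold.*

1. *An action that is not proper has value 1, and its response does not depend on the hidden parameters.*
2. *The proper action $\alpha=(j,\xi,\zeta)$ has value at least $v_\zeta:=\frac12+\frac{\sigma\eta\zeta}{16}$. Equality holds if the parameter of row $j$ satisfies $g_\alpha\le0$.*
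3. *If the parameter of row $j$ satisfies $g_\alpha\ge\eta$, then $\alpha$ has value $v_\zeta+\sigma\eta/8$, and its response is a fixed point $y^\alpha$. This point satisfies hidden constraint $j$ exactly when $g_\alpha\ge\eta$, and it satisfies the other hidden constraints for all parameters.*

*Proof.* See Appendix B. ∎

### 4.2. Lower Bounds for Regret

THEOREM 2. *Let $s\ge1$ and $T\ge d\ge2$. For every policy $\pi$, possibly randomized, there is an instance as in Lemma 7, with $O(d+\log T)$ variables and constraints, on which*
$$\mathbb E\,R_T^\pi=\begin{cases}\Omega(d),&s\le3,\\ \Omega\big(d^{2/(s-1)}T^{(s-3)/(s-1)}\big),&s\ge4.\end{cases}$$

*Proof.* Use the flat instance, which has $N:=dM^{s-1}$ labels. In the *reference scenario* every row has parameter $(0,1)$. Note that $g_\alpha(0,1)\ge1\ge\eta$ for all $\alpha$. In *scenario* $\alpha=(j,\xi,0)$, the parameter of row $j$ is changed to $P_\alpha$.

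By (12) and Lemma 7, action $\alpha$ has value $1/2$ in scenario $\alpha$. Every other action has value at least $1/2+\sigma\eta/8$ there, and returns the same feedback as in the reference scenario.

Fix the random bits of $\pi$. Let $t_\alpha\le\infty$ be the first period in which it plays $\alpha$ in the reference scenario. It is then also the first period in which it plays $\alpha$ in scenario $\alpha$. The finite $t_\alpha$ are distinct, so
$$\frac1N\sum_\alpha\min\{t_\alpha-1,T\}\ge\frac1N\sum_{i=0}^{N-1}\min\{i,T\}\ge\frac12\min\{N-1,T\}.$$
Averaging over the random bits, we find a scenario with
$$\mathbb E\,R_T^\pi\ge\frac{\sigma}{16M^2}\min\{dM^{s-1}-1,\ T\}.$$
For $s\le3$, take $M=1$. For $s\ge4$, take the least power of two with $dM^{s-1}>T$, which satisfies $M\le2(T/d)^{1/(s-1)}$. ∎

Theorems 1 and 2 determine the minimax regret up to logarithmic factors, for fixed $s$ and $\kappa$ and a known objective. We now show that no tie-breaking rule in (3) improves on Proposition 1.

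THEOREM 3. *Let $s\ge1$ and $T\ge d\ge1$. There is an instance as in Lemma 7, with $O(d+\log T)$ variables and constraints, on which every $\gamma\in\Gamma$ has $R_T^\gamma=\Omega\big(d^{2/(s+1)}T^{(s-1)/(s+1)}\big)$.*

*Proof.* Use the layered instance with $M\ge2$, and give every row the parameter $(0,1-\eta)$. This is the point $P_\alpha$ of the labels $\alpha=(j,0,1-\eta)$. Hence $v^*\le v_{1-\eta}<\frac12+\frac{\sigma\eta}{16}$.

Call a label *low* if $\zeta<1-\eta$. By (12) and Lemma 7, a low action $\alpha$ has response $y^\alpha$ and value at least $\frac12+\frac{\sigma\eta}8$. Its regret is thus at least $\sigma\eta/16$.

We claim that $\gamma$ begins by playing every low action once, in nondecreasing order of $\zeta$. Suppose that it has followed such an order so far, and that some low action remains. We compare pessimistic values.

An action that is not proper has pessimistic value 1. An action already played has pessimistic value at least $\frac12+\frac{\sigma\eta}8$, because its response is feasible throughout $U_t$.

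Now let $\alpha'=(j,\xi',\zeta')$ be a proper action not yet played. Every played action $\alpha=(j,\xi,\zeta)$ in the same row has $\zeta\le\zeta'$ and $(\xi,\zeta)\ne(\xi',\zeta')$. So $g_\alpha(P_{\alpha'})\ge\eta$ by (12). By part 3 of Lemma 7, the parameter $P_{\alpha'}$ still belongs to $U_{t,j}$. By part 2, the pessimistic value of $\alpha'$ equals $v_{\zeta'}<\frac12+\frac{\sigma\eta}{16}$.

Since $v_\zeta$ increases strictly with $\zeta$, rule (3) selects an unplayed proper action in the lowest remaining layer. This proves the claim.

There are $dM^{s-1}(M^2-1)$ low actions. Let $M\ge2$ be the least power of two for which this number is at least $T$. Then $M=O((T/d)^{1/(s+1)})$, and $R_T^\gamma\ge\sigma T/(16M^2)$. ∎

REMARK 2. A greedy policy could also discard the parameters under which a past response would not have been *optimal*. This does not help it in Theorem 3, because $y^\alpha$ is optimal whenever it is feasible. ∎

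### 4.3. Time-Stability

Exact convergence is more demanding than low regret, and its threshold is lower.

THEOREM 4. *Suppose that **A1**–**A3** hold and that the evader is consistent.*

1. *If $s=1$, then some randomized policy has $\mathbb E\,\tau\le12(2d+p+1)(\log_2|X|+1)+1$, even if $c$ is unknown. For a cardinality budget $k$, this is $O((d+p)k\log(2p))$.*
2. *If $s\ge2$, then for arbitrarily large $k$ there are instances with $d=1$, known $c$, cardinality budget $k$ and $O(k)$ variables and constraints on which every policy has $\mathbb E\,\tau\ge2^{k-2}$ for some value of the hidden parameter.*

*Proof.* For part 2, take the flat instance with $d=1$, which has $N=2^{k-1}$ labels. In the proof of Theorem 2, we have $\tau\ge t_\alpha$ in scenario $\alpha$, and the average of $t_\alpha$ over the labels is at least $N/2$. Part 1 is proved in Appendix B. ∎

Greedy and pessimistic policies miss this threshold as well. For $s=d=1$, the proof of Theorem 3 gives $\tau^\gamma\ge M^2=2^{k-1}$ for all $\gamma\in\Gamma$.

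## 5. Concluding Remarks

When the interdictor learns about constraints only by seeing what the evader does, the difficulty of its task depends on how many unknown quantities meet in one constraint. Under our assumptions, one unknown permits exact convergence in polynomially many periods against a consistent evader. With two or three, exact convergence can take exponentially long, but the regret grows only polylogarithmically with the horizon. From four on, the worst-case regret grows as a power of the horizon, and we have identified the exponent.

These results also refine the case for pessimism made by Borrero et al. (2016). A policy must not ignore a plausible scenario forever. However, guarding against every such scenario in every period leads to shallow cuts and a worse exponent. It suffices that the true scenario be nearly accounted for on average, which is what reweighting achieves.

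Several questions remain open. We have not determined the logarithmic factors, and in particular we do not know whether the minimax regret is $O(d)$ for $s=2$ and $s=3$. Our lower bounds use general linear programs, so particular network models may admit better rates. Testing admissibility requires solving an interdiction problem with several robust followers, and a practical implementation is still to be developed. Finally, Lemma 1 relies on convexity, so evaders with integer decisions call for a different argument.

## Appendix A: Properties of trimmed sets

We use two classical results.

*Helly's theorem.* If finitely many convex subsets of $\mathbb R^s$ have no common point, then some $s+1$ or fewer of them have no common point.

*Dudley's theorem* (Dudley 1974). There is a constant $A_0$, depending only on $s$, with the following property. For every nonempty compact convex $D\subseteq\mathbb B$ and every $\delta\in(0,2]$, some intersection of at most $A_0\delta^{-(s-1)/2}$ closed halfspaces contains $D$ and is contained in $D+\delta\mathbb B$.

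*Proof of Lemma 2.* Call $Z\subseteq\mathcal N$ *large* if $\mu(Z)\ge1-\theta$. Since $(s+1)\theta<1$, any $s+1$ large sets have a common point. By Helly's theorem, $D:=D(\mu,\theta)$ is nonempty.

Let $G$ be a convex set disjoint from $D$. Apply Helly's theorem to $G$ and the convex hulls of the large sets. The resulting subfamily must include $G$, so it includes at most $s$ hulls. Every point of $G\cap\mathcal N$ lies outside one of the corresponding large sets. Hence $\mu(G)\le s\theta$.

By Dudley's theorem, the points at distance more than $\delta$ from $D$ are covered by at most $A_0\delta^{-(s-1)/2}$ open halfspaces disjoint from $D$. The mean distance to $D$ is therefore at most
$$\int_0^2\min\big\{1,\ sA_0\theta\,\delta^{-(s-1)/2}\big\}\,d\delta\ \le\ \delta_0+sA_0\theta\int_{\delta_0}^2\delta^{-(s-1)/2}\,d\delta$$
for every $\delta_0\in[0,2]$. Take $\delta_0=0$ if $s\le2$, and $\delta_0=\theta^{2/(s-1)}$ if $s\ge3$. In each case the right-hand side is $O(\psi(\theta))$. ∎

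## Appendix B: Remaining proofs

*Proof of Lemma 7.* We encode a label by one choice from each of $k$ *groups*. One group has $d$ options and selects $j$. Each coordinate of $\xi$ has $L$ groups with options $0$ and $1$, one for each of its binary digits. In the layered case, $\zeta$ has $2L$ such groups. The budget equals the number $k$ of groups.

*Variables.* The evader has nonnegative variables $z,u,q$, a variable $\beta_G\ge0$ for each group $G$, and variables $z_{G,o},f_{G,o}\ge0$ for each option $o$ of $G$. The known constraints are
$$u\le z,\qquad q\le z,\qquad z+\sum_G\beta_G\le1,\qquad\sum_oz_{G,o}=z,\qquad f_{G,o}=\beta_G+z-z_{G,o}.$$
The variables that can be blocked are the $f_{G,o}$. Blocking $f_{G,o}$ forces $\beta_G=0$ and $z_{G,o}=z$. An action is proper if it blocks exactly one variable in each group. It then selects one option in each group, and hence a label.

*Products.* Call a linear expression $\phi$ *tame* if the known constraints imply $0\le\phi\le z$. Given a tame $\phi$ and an option $(G,o)$, we may add a variable $\phi'$ with the constraints of McCormick (1976),
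$$\max\{0,\ \phi+z_{G,o}-z\}\le\phi'\le\min\{\phi,\ z_{G,o}\}.$$
This interval is never empty, and $\phi'$ is tame. Under a proper action, $\phi'=\phi$ if $o$ is selected, and $\phi'=0$ otherwise.

By summing such variables with coefficients $\frac12,\frac14,\dots$, we can multiply a tame expression by a coordinate $\xi_i$ or by $\zeta$, and the result is tame. In this way we form $\zeta z$, $q\zeta$, $q\xi_i$ and $q\xi_i^2$. We then multiply $q$, $q\zeta$, $q\xi_i$ and $q\xi_i^2$ by $\chi_{j'}$, the indicator that row $j'$ is selected, for every $j'$. This takes $O(d+L)$ variables and constraints. The products below stand for these linear expressions. They are exact under proper actions, lie in $[0,1]$ under all actions, and vanish when $z=0$.

*Hidden constraints and objective.* If row $j'$ has parameter $(x,h)$, its constraint is
$$u+\sigma\chi_{j'}\,q\,\big(\eta-h+2\xi^\top x-\|\xi\|^2+\zeta\big)\le1. \tag{13}$$
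This has the form (1) with $B_{j'}y=2s\sigma\,(2\chi_{j'}q\xi,\,-\chi_{j'}q)$. The norm of this vector is at most $2s\sigma\sqrt{4s-3}\le1$. The objective is
$$\sum_G\beta_G+\frac14\Big(z+u+\frac{\sigma\eta}2\,q+\frac{\sigma\eta}4\,\zeta z\Big).$$
It is at most $\sum_G\beta_G+\frac34z\le1$. Thus **A1** and **A2** hold with $\kappa=1$. The evader returns the lexicographically least optimal solution, so it is consistent.

*Part 1.* An action that is not proper leaves some group $G$ untouched. The evader then obtains value 1 with $\beta_G=1$. Every optimal solution has $z=0$, and in that case the left-hand side of (13) vanishes. The set of optimal solutions therefore does not depend on the parameters.

*Parts 2 and 3.* Under the proper action $\alpha=(j,\xi,\zeta)$, all $\beta_G$ vanish and the solution is determined by $(z,u,q)$. Rows $j'\ne j$ reduce to $u\le1$, and $z=1$ at any optimum. What remains is to maximize $u+\sigma\eta q/2$ over $u,q\in[0,1]$ subject to
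$$u+\sigma q\,\big(\eta-g_\alpha(x,h)\big)\le1.$$
The point $(u,q)=(1,0)$ is always feasible and gives value $v_\zeta$. If $g_\alpha\le0$, the constraint implies $u+\sigma\eta q\le1$, so this point is optimal. The point $(u,q)=(1,1)$ is feasible exactly when $g_\alpha\ge\eta$. In that case it is the unique optimum and gives value $v_\zeta+\sigma\eta/8$. It defines $y^\alpha$. ∎

*Proof of part 1 of Theorem 4.* The argument follows Kane et al. (2017), with the sample compression bound of Floyd and Warmuth (1995).

Since $s=1$, each $U_{t,j}$ is an interval. The policy's *record* consists of these intervals, the span $S$ of the observed responses, and the least observed value $b$ (initially $\infty$). Call $I$ *closed* if some $y\in Y(I)\cap S$ with $c^\top y\ge b$ is feasible for all $\mathbf w\in U_t$. Otherwise call it *open*.

A closed action satisfies $v(I)\ge b$ and remains closed. An action is closed once it has been played, as its own response shows. Hence the incumbent is optimal as soon as no action is open, and the policy plays it from then on.

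Until then the policy works in rounds. Let $Q:=2d+p+1$, and let $\mathcal O$ be the set of open actions at the start of a round. The policy draws $6Q$ actions independently and uniformly from $\mathcal O$ and plays them all.

The new record is already obtained from the old one and at most $Q$ of the new responses. Indeed, one response suffices for each endpoint of each interval, $p$ suffice for the span, and one suffices for $b$.

Fix a set $J$ of at most $Q$ positions in the round. Let $\mathcal O_J\subseteq\mathcal O$ be the set of actions left open by the old record and the responses in positions $J$. Because the evader is consistent, $\mathcal O_J$ is independent of the other draws. Conditional on the draws in $J$, if $|\mathcal O_J|>|\mathcal O|/2$, then the other draws all avoid $\mathcal O_J$ with probability at most $2^{-5Q}$.

The set of open actions after the round equals $\mathcal O_J$ for some $J$, and it contains none of the draws. There are at most $(6e)^Q$ choices of $J$. So the round fails to halve the number of open actions with probability at most $(6e/32)^Q<1/2$.

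No action is open after $\lfloor\log_2|X|\rfloor+1$ successful rounds. The expected number of rounds is thus at most $2(\log_2|X|+1)$, and each round lasts $6Q$ periods. ∎
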